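\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}
\allowdisplaybreaks

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newcommand{\F}{\mathcal{F}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cW}{\mathcal{W}}

\begin{document}

\title{Third-order multilinear PageRank with uniform teleportation: a subexponential Newton-like method and the exact uniqueness threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The global convergence theory of Newton-like methods for third-order multilinear PageRank stops at the damping factor $\alpha=1/2$. We go beyond this value for uniform teleportation on $n$ states. For $n\ge3$, the solution is unique for every tensor if and only if $\alpha\le\frac12+\frac1{2\sqrt{n+1}}$. Strictly below this threshold, the modified Newton method with continuation converges. For any fixed $\alpha\in(1/2,1)$ and large $n$, we give a deterministic method that lists vectors of residual at most $\varepsilon^2$, such that every solution is within entrywise relative error $\varepsilon$ of one of them. It solves $\exp(O(n^{2/3}\log^3n\,\log(1/\varepsilon)))$ linear systems and linear programs, which is subexponential for inverse polynomial $\varepsilon$. The exponent $2/3$ is optimal for this listing task at accuracy of order $n^{-2}$.

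\vspace{2mm}\noindent\textbf{Keywords}: multilinear PageRank, tensor, Newton-like method, M-matrix, uniqueness, subexponential algorithm.
\end{abstract}

\section{Introduction}
PageRank \cite{page} is the stationary distribution of a Markov chain that is restarted from a distribution $v$ with probability $1-\alpha$ at each step. Gleich, Lim and Yu \cite{gly} introduced a version for chains with memory. Let $\underline P$ be a stochastic $n\times n\times n$ tensor, that is, $\underline P_{ijk}\ge0$ and $\sum_i\underline P_{ijk}=1$. A multilinear PageRank vector is a stochastic vector $x$ with
\begin{equation}\label{eq0}
x_i=\alpha\sum_{j,k=1}^n\underline P_{ijk}x_jx_k+(1-\alpha)v_i,\qquad i=1,\dots,n.
\end{equation}
Throughout, \emph{solution} means stochastic solution. One exists by Brouwer's theorem.

For $\alpha<1/2$ the solution is unique and Newton's method converges to it from zero \cite{gly}. Guo \cite{guo} used M-matrices to prove monotone convergence in the same regime when the Jacobian is only occasionally updated. Meini and Poloni \cite{mp} showed that uniqueness persists at $\alpha=1/2$, and that for larger $\alpha$ the monotone iterations converge to a vector that is not stochastic. For $\alpha>1/2$ there are sufficient conditions for uniqueness that involve the entries of the tensor \cite{llnv,llvx,ft}. There are also Perron-based and continuation methods that are reliable in experiments \cite{mp,bp}, and a componentwise error analysis \cite{kp}. To our knowledge, the only worst-case guarantees for arbitrary tensors at a value such as $\alpha=0.85$ come from general-purpose solvers, and they are exponential in $n$.

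In this paper we assume $n\ge2$, $1/2\le\alpha<1$ and $v_{\min}=\min_iv_i>0$. Our bounds are expressed through
\begin{equation}\label{lam}
g=\frac{2\alpha-1}{\alpha},\qquad c=\frac{(1-\alpha)v_{\min}}{\alpha},\qquad
\lambda=\frac{g}{\sqrt c}=\frac{2\alpha-1}{\sqrt{\alpha(1-\alpha)v_{\min}}}.
\end{equation}
\begin{itemize}
\item[(1)] If $\lambda\le2$, the solution is unique. If $\lambda<2$, a global error bound holds and the modified Newton method with continuation converges (Theorems \ref{tuniq} and \ref{tcont}). The constant $2$ is best possible when $n\ge3$ and $v_{\min}$ is attained twice (Theorem \ref{tsharp}). For uniform $v$, the condition $\lambda\le2$ reads $\alpha\le\frac12+\frac1{2\sqrt{n+1}}$.
\item[(2)] If $\lambda\ge2$, a branching Newton method produces a list of vectors with small residual that approximates every solution to entrywise relative error $\varepsilon$. It solves
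\[
\exp\bigl(O(\lambda^{4/3}\log^3(1/c)\log(1/\varepsilon))\bigr)
\]
linear systems and linear programs (Theorem \ref{tmain}). This is our main result. The tensor is arbitrary, and the solutions may be singular or nonisolated. For uniform $v$ and fixed $\alpha>1/2$, the number $\lambda^{4/3}$ has order $n^{2/3}$.
\item[(3)] For uniform $v$, fixed $\alpha>1/2$ and $\varepsilon$ of order $n^{-2}$, some tensors force every such list to have $\exp(\Omega(n^{2/3}))$ members (Theorem \ref{tlow}).
\end{itemize}

The method in (2) enumerates small samples from the unknown solution. This idea is borrowed from work on games \cite{alt,lmm} and on dense polynomial programs \cite{akk}; see \cite{bccf} for a recent general treatment. Those works control additive errors in the values of polynomials, which does not by itself locate the solutions of \eqref{eq0}. Our new ingredient is a splitting of each equation that turns the sampling error into a small relative perturbation of the right-hand side of an M-matrix system.

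We use the following notation. Inequalities, absolute values and the positive part $(\cdot)_+$ act entrywise on vectors and matrices. We write $e$ for the all-ones vector and $x(J)=\sum_{j\in J}x_j$. Constants in $O(\cdot)$ are absolute unless $\alpha$ is said to be fixed. Note that $0\le g<1$ and $c\le1/n$, and that every solution is positive.

Section 2 describes the methods and Section 3 analyzes them. Section 4 gives the extremal examples, and Section 5 concludes.

\section{Newton-like Methods for $\alpha\ge1/2$}
Let $R$ be the $n\times n^2$ flattening of $\underline P$ along the first index. Let $B_i$ be the symmetric matrix with entries $b_{ijk}=(\underline P_{ijk}+\underline P_{ikj})/2$, and let $c_i=(1-\alpha)v_i/\alpha\ge c$. Then $0\le b_{ijk}\le1$ and $\sum_ib_{ijk}=1$. Equation \eqref{eq0} is $\F(x)=0$, where
\begin{equation}\label{F}
\F(x)=x-\alpha R(x\otimes x)-(1-\alpha)v,\qquad \F(x)_i=x_i-\alpha(x^TB_ix+c_i).
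\end{equation}
The derivative is given by $(\F'_xu)_i=u_i-2\alpha x^TB_iu$. Since $\F$ is quadratic,
\begin{align}
\F(y)&=\F(x)+\F'_x(y-x)-\alpha R((y-x)\otimes(y-x)),\label{taylor}\\
\F(y)&=\F(x)+\F'_{(x+y)/2}(y-x).\label{mid}
\end{align}
We also have $\|R(u\otimes u')\|_1\le\|u\|_1\|u'\|_1$, and hence $\|\F'_x-\F'_y\|_1\le2\|x-y\|_1$.

The modified Newton step of \cite{guo}, with the Jacobian frozen at $y_0$, is
\begin{equation}\label{mod}
y^+=y-(\F'_{y_0})^{-1}\F(y).
\end{equation}
Newton's step is the case $y_0=y$. Let $V=\{u:e^Tu=0\}$. If $e^Ty=e^Ty_0=1$, then $\F(y)\in V$ and $\F'_{y_0}V\subset V$, and we take the inverse in \eqref{mod} on $V$.

\vspace{3mm}
\noindent\textbf{Continuation Algorithm ($\lambda<2$)}

\vspace{1mm}
Put $\Gamma=18/(2\sqrt c-g)^2$. With damping factor $1/2$, take $\lceil\log_2(64\Gamma)\rceil$ Newton steps from zero to get $w$, and set $y=w+(1-e^Tw)v$. Raise the damping factor to $\alpha$ in $\lceil32\Gamma^2\rceil$ equal increments, taking one Newton step after each. Then repeat \eqref{mod} with the Jacobian frozen at the point reached.

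\vspace{3mm}
For $\lambda\ge2$ we use a splitting. Given sets $J_1,\dots,J_n\subset\{1,\dots,n\}$, let $A_i$ be $B_i$ with the rows and columns in $J_i$ replaced by zero. Define the matrix $M(y)$ by
\[
M(y)_{ij}=\sum_{k\in J_i}b_{ijk}y_k+2\sum_{k\notin J_i}b_{ijk}y_k\quad(j\in J_i),\qquad M(y)_{ij}=0\quad(j\notin J_i).
\]
Then every solution satisfies
\begin{equation}\label{split}
\bigl((I-\alpha M(x))x\bigr)_i=\alpha(c_i+x^TA_ix).
\end{equation}
We will estimate $M(x)$ and $x^TA_ix$ from $t$ samples and solve for the remaining $x$. To see why $t\approx n^{2/3}$ is natural, take uniform $v$ and fixed $\alpha$, and ignore logarithms. Removing a suitable set $J_i$ of mass $1/t$ allows the right side of \eqref{split} to be estimated with small relative error. The entries of $M(x)$ are estimated to within $t^{-1/2}$, so the error on the left side is $t^{-3/2}$. The teleportation term absorbs this error once $t^{-3/2}$ is below $1/n$.

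Fix $0<\varepsilon\le1/2$. The precise parameters are
\begin{gather*}
\theta=\tfrac1{1800},\qquad \ell=\lceil\log_2(10n^2)\rceil,\qquad L=\lceil\log_2(1/c)\rceil,\qquad q=\lceil\log_2(6/\varepsilon)\rceil,\\
t=\lceil24\,\theta^{-2}\ell L^{2/3}\lambda^{4/3}\rceil,\qquad \mu=\frac{4g\ell}{\theta^2t}.
\end{gather*}
Thus $\mu\le\frac g6L^{-2/3}\lambda^{-4/3}$. Since $g^2=c\lambda^2$ and $\lambda\ge2$, this gives
\begin{equation}\label{par}
\mu\le\tfrac16,\qquad 36L\mu^2\le c,\qquad 72L^2g\mu^3\le c^2.
\end{equation}
Let $\cS$ be the set of vectors $\frac{2g}t(\xi_1+\dots+\xi_t)$ in which each $\xi_l$ is zero or a signed coordinate vector. It has at most $(2n+1)^t$ elements.

\vspace{3mm}
\noindent\textbf{Branching Newton Algorithm ($\lambda\ge2$)}

\vspace{1mm}
\emph{Step 1.} Take $\lceil\log_2(1/g)\rceil$ Newton steps from zero to get $w_0$.

\emph{Step 2.} For every $(a,a')\in\cS^2$, put $\hat x=w_0+a$ and $\hat x'=w_0+a'$. For each $i$, form the sets
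\[
T_r=\{j:2^{-r}<(B_i\hat x)_j\le2^{1-r}\},\qquad r=0,1,\dots.
\]
Take the least $r$ for which $2^{-r}\le c/(3\mu)$ or $\hat x'(T_r)\ge2\mu$, and let $J_i=T_0\cup\dots\cup T_{r-1}$. Carry out Step 3 for each family $(J_1,\dots,J_n)$ so obtained.

\emph{Step 3.} Let $\cW_0=\{w_0\}$. For $\nu=0,\dots,q-1$, put $\eta=2^{-\nu}$ and build $\cW_{\nu+1}$ as follows. For every $w\in\cW_\nu$ and every $(a,a')\in\cS^2$, put $\hat x=w+\eta a$ and $\hat x'=w+\eta a'$, and solve
\begin{equation}\label{lin}
(I-\alpha M(\hat x)_+)z=\alpha s,\qquad s_i=c_i+\hat x^TA_i\hat x'.
\end{equation}
Then find one stochastic vector $y$ with
\begin{equation}\label{lp}
|y-z|\le\frac{\eta}{30}z,\qquad \|y-w\|_1\le2g\eta,\qquad \|\F(w)+\F'_w(y-w)\|_1\le4\alpha g^2\eta^2,
\end{equation}
and add it to $\cW_{\nu+1}$. Discard the branch if \eqref{lin} is singular or \eqref{lp} is infeasible.

\emph{Output.} Return the union of all the sets $\cW_q$.

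\vspace{3mm}
Problem \eqref{lp} is a linear program with $O(n)$ variables and constraints. It asks for an inexact Newton step from $w$ that ends in a small box around $z$. The Jacobian $\F'_w$ need not be invertible.

\section{Convergence Analysis}
\subsection{Preliminaries}
We use two standard results. For the first see \cite{varga}. The second consists of the inequalities of Bernstein and Hoeffding \cite[Chapter 2]{blm}.

\begin{lemma}\label{lM}
Let $K$ have nonpositive off-diagonal entries. If $Ky>0$ or $K^Ty>0$ for some $y>0$, then $K$ is a nonsingular M-matrix, and so $K^{-1}\ge0$.
\end{lemma}

\begin{lemma}\label{lB}
Let $X_1,\dots,X_t$ be independent, with $|X_l|\le b$ and $\sum_l\mathbb EX_l^2\le\sigma^2$. Let $S=\sum_l(X_l-\mathbb EX_l)$. Each of the bounds
\[
|S|\le\sqrt{2\sigma^2\ell}+\tfrac43b\ell,\qquad |S|\le b\sqrt{2t\ell}
\]
fails with probability at most $2\exp(-\ell)$.
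\end{lemma}

The next lemma is the monotonicity argument of \cite{gly,guo,mp}, in the form that we need.

\begin{lemma}\label{lstart}
Newton's iteration from zero is well defined. Its $k$th iterate $w$ satisfies $0\le w\le x$ and $\|x-w\|_1\le g+2^{-k}$ for every solution $x$.
\end{lemma}
\begin{proof}
Suppose that $0\le w\le x$, $\F(w)\le0$ and $d=1-g-e^Tw>0$. These conditions hold at $w=0$, where $d\le1$. The column sums of $\F'_w$ equal $\alpha(g+2d)>0$, so $(\F'_w)^{-1}\ge0$ and $w^+\ge w$. By \eqref{taylor}, $\F(w^+)\le0$ and
\[
\F'_w(x-w^+)=\alpha R((x-w)\otimes(x-w))\ge0,
\]
so $w^+\le x$. Finally $e^T\F(w)=-\alpha d(d+g)$, so the new value of $d$ is $d^2/(g+2d)\in(0,d/2]$. The claim follows because $\|x-w\|_1=g+d$.
\end{proof}

We next convert an entrywise bound into a bound in the $1$-norm. A qualitative form of the cancellation behind it is used at $\alpha=1/2$ in \cite[Lemma 5]{bp}.

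\begin{lemma}\label{lone}
Let $z>0$ be stochastic, $u\in V$, $\rho>0$ and $|u|\le\rho z$. Then
\[
\|u\|_1\le g\rho+\sqrt{\rho\|\F'_zu\|_1/\alpha}.
\]
\end{lemma}
\begin{proof}
Put $f_j=u_j/z_j$. Since $2z^TB_iu=\sum_{j,k}b_{ijk}z_jz_k(f_j+f_k)$, we have
\[
\|u\|_1-\|\F'_zu\|_1\le\alpha\sum_{j,k}z_jz_k|f_j+f_k|.
\]
If $f_j$ and $f_k$ have opposite signs, then $|f_j+f_k|\le|f_j|+|f_k|-2|f_jf_k|/\rho$. The sum of $|u_ju_k|$ over such ordered pairs is $\|u\|_1^2/2$, because $e^Tu=0$. So the right side is at most $\alpha(2\|u\|_1-\|u\|_1^2/\rho)$. Rearranging gives $\|u\|_1^2\le g\rho\|u\|_1+\rho\|\F'_zu\|_1/\alpha$, which implies the claim.
\end{proof}

\subsection{The uniqueness regime}

\begin{theorem}\label{tuniq}
If $\lambda\le2$, then \eqref{eq0} has exactly one solution $x$. If $\lambda<2$, then every stochastic vector $y$ satisfies
\begin{equation}\label{err}
\|y-x\|_1\le\Gamma\|\F(y)\|_1,\qquad \Gamma=\frac{18}{c(2-\lambda)^2}.
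\end{equation}
\end{theorem}
\begin{proof}
Let $x$ be a solution and let $y\ne x$ be stochastic. Put $r=\F(y)\in V$, $z=(x+y)/2$ and $u=(y-x)/2$. By \eqref{taylor} and \eqref{mid},
\[
\F'_zu=r/2,\qquad \F(z)=\alpha R(u\otimes u)+r/2.
\]
Let $\rho=\max_j|u_j|/z_j\in(0,1]$ be attained at $i$, and let $\sigma$ be the sign of $u_i$. Put $f_j=\sigma u_j/(\rho z_j)$, so that $|f_j|\le1$ and $f_i=1$. The $i$th components of the two identities read
\begin{align*}
z_i&=\alpha\sum_{j,k}b_{ijk}z_jz_k(f_j+f_k)+\frac{\sigma r_i}{2\rho},\\
z_i&=\alpha\sum_{j,k}b_{ijk}z_jz_k(1+\rho^2f_jf_k)+\alpha c_i+\frac{r_i}2.
\end{align*}
Checking the possible signs of $f_j$ and $f_k$ shows that
\begin{align*}
f_j+f_k-1-\rho^2f_jf_k&=(1-\rho^2)f_jf_k-(1-f_j)(1-f_k)\\
&\le(1-\rho^2)(f_j)_+(f_k)_+.
\end{align*}
Put $\omega=\|r\|_1/(2\alpha\rho)$. Subtract the two expressions for $z_i$, and use $b_{ijk}\le1$ and $|r_i|\le\|r\|_1/2$. Since $\sum_jz_j(f_j)_+=\|u\|_1/(2\rho)$, we obtain
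\[
c\le(1-\rho^2)\Bigl(\frac{\|u\|_1}{2\rho}\Bigr)^2+\omega\le(1-\rho^2)\frac{(g+\sqrt\omega)^2}4+\omega,
\]
where the second inequality is Lemma \ref{lone}.

If $y$ is also a solution, then $\omega=0$ and $4c\le(1-\rho^2)g^2$, which forces $\lambda>2$. In general we get $2\sqrt c-g\le3\sqrt\omega$. For $\lambda<2$ this gives $\rho\le9\|r\|_1/(2\sqrt c-g)^2$, and \eqref{err} follows from $\|y-x\|_1\le2\rho$.
\end{proof}

\begin{theorem}\label{tcont}
If $\lambda<2$, the Continuation Algorithm is well defined, and it reaches $\|y-x\|_1\le\varepsilon$ within $O(\Gamma^2+\log(1/\varepsilon))$ steps.
\end{theorem}
\begin{proof}
The quantity $2\sqrt c-g$ decreases as the damping factor grows. So \eqref{err} holds with the same $\Gamma$ for all damping factors in $[1/2,\alpha]$. Fix one of them, with solution $x>0$. Letting $y\to x$ in \eqref{err} gives $\|u\|_1\le\Gamma\|\F'_xu\|_1$ for $u\in V$.

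Let $y_0$ and $y$ have sum one and lie within $1/(16\Gamma)$ of $x$ in the $1$-norm. Then $\F'_{y_0}$ has an inverse on $V$ of norm at most $2\Gamma$. By \eqref{mid},
\[
y^+-x=(\F'_{y_0})^{-1}(\F'_{y_0}-\F'_{(x+y)/2})(y-x).
\]
Hence $\|y^+-x\|_1\le2\Gamma\cdot2\cdot\frac3{32\Gamma}\|y-x\|_1\le\frac12\|y-x\|_1$.

By Lemma \ref{lstart}, the error at damping factor $1/2$ is at most $1/(32\Gamma)$. Each increment is at most $1/(64\Gamma^2)$, and it changes the residual of a stochastic vector by at most twice as much. By \eqref{err}, it moves the solution by at most $1/(32\Gamma)$. One Newton step therefore restores the error bound $1/(32\Gamma)$. After the last increment, every step halves the error.
\end{proof}

\subsection{Convergence of the branching method}
In this subsection $\lambda\ge2$, and $x$ is an arbitrary fixed solution. For $0<\eta\le1$, we call $w$ an \emph{$\eta$-approximation} if
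\[
|x-w|\le\eta x\qquad\text{and}\qquad\|x-w\|_1\le2g\eta.
\]
By Lemma \ref{lstart}, $w_0$ is a $1$-approximation. We will show that some branch halves $\eta$ at every level.

\begin{lemma}\label{lsample}
Let $w$ be an $\eta$-approximation. Prescribe at most $5n^2$ inequalities of the following forms, each with its own vector $h\in\mathbb R^n$:
\begin{itemize}
\item[(a)] $|h^T(\hat x-x)|\le\theta\eta\,(|h|^Tx+\mu\|h\|_\infty)$,
\item[(b)] $|h^T(\hat x-x)|\le\theta\eta\sqrt{2g\mu}\,\|h\|_\infty$,
\item[(c)] $h^T|\hat x|\le4h^Tx+\mu\|h\|_\infty$, where $h\ge0$.
\end{itemize}
Then there is $a\in\cS$ such that $\hat x=w+\eta a$ satisfies all of them.
\end{lemma}
\begin{proof}
Put $u=x-w$ and draw $\xi_1,\dots,\xi_t$ independently. With probability $|u_j|/(2g\eta)$, let $\xi_l$ be the $j$th coordinate vector times the sign of $u_j$. With the remaining probability let $\xi_l=0$. Then $\hat x=w+\frac{2g\eta}t\sum_l\xi_l$ has mean $x$.

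The variables $X_l=\frac{2g\eta}th^T\xi_l$ satisfy
\[
|X_l|\le\frac{2g\eta}t\|h\|_\infty,\qquad
\sum_l\mathbb EX_l^2=\frac{2g\eta}t\sum_j|u_j|h_j^2\le\frac{2g\eta^2}t\|h\|_\infty|h|^Tx.
\]
Since $4g\ell/t=\theta^2\mu$, the first bound in Lemma \ref{lB} becomes
\[
\theta\eta\sqrt{\mu\|h\|_\infty|h|^Tx}+\tfrac23\theta^2\eta\mu\|h\|_\infty .
\]
By the arithmetic--geometric mean inequality, this is at most the right side of (a). The second bound in Lemma \ref{lB} is (b).

For (c), note that $|\hat x|\le2x+\frac{2g\eta}t\sum_l|\xi_l|$. The sum $\frac{2g\eta}t\sum_lh^T|\xi_l|$ has mean $h^T|u|\le h^Tx$, and its deviation is bounded exactly as in (a).

So each prescribed inequality fails with probability at most $2\exp(-\ell)<1/(5n^2)$, and with positive probability they all hold.
\end{proof}

The next lemma shows that Step 2 finds a good splitting.

\begin{lemma}\label{lsplit}
One of the families in Step 2 satisfies, for every $i$,
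\begin{equation}\label{good}
x(J_i)\le3L\mu,\qquad \mu\|A_ix\|_\infty\le6\,x^TA_ix+c.
\end{equation}
\end{lemma}
\begin{proof}
Apply Lemma \ref{lsample} twice, with $w=w_0$ and $\eta=1$. First choose $\hat x$ so that (a) holds for every row of every $B_i$. This determines the sets $T_r$, of which at most $n$ are nonempty for each $i$. Then choose $\hat x'$ so that (a) holds for their indicator vectors. Fix $i$ and write $d=B_ix$. For all $j$ and $r$ we have
\begin{equation}\label{est}
|(B_i\hat x)_j-d_j|\le\theta(d_j+\mu),\qquad |\hat x'(T_r)-x(T_r)|\le\theta(x(T_r)+\mu).
\end{equation}

Now let $r$ be the index selected in Step 2. Put $\Delta=2^{-r}$ and $\tau=c/(3\mu)$. By \eqref{par}, $\tau\ge c\ge2^{-L}$, so $r\le L$, and also $\tau\ge12L\mu$. Each of $T_0,\dots,T_{r-1}$ has $x$-mass at most $(2+\theta)\mu/(1-\theta)\le3\mu$. This proves the first inequality in \eqref{good}.

Since $d_j\le1$, all entries of $B_i\hat x$ are at most $2$. Hence $j\notin J_i$ implies $(B_i\hat x)_j\le2\Delta$, and so
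\[
\|A_ix\|_\infty\le\frac{2\Delta+\theta\mu}{1-\theta}\le3\max(\Delta,\tau).
\]
If $\Delta\le\tau$, then $\mu\|A_ix\|_\infty\le c$, as required.

Otherwise $\Delta>12L\mu$ and $\hat x'(T_r)\ge2\mu$. By \eqref{est}, $x(T_r)\ge\mu$, and $d_j\ge3\Delta/4$ for $j\in T_r$. These $j$ lie outside $J_i$, so $(A_ix)_j\ge d_j-x(J_i)\ge\Delta/2$. Therefore
\[
x^TA_ix\ge\mu\Delta/2\ge\mu\|A_ix\|_\infty/6.\qedhere
\]
\end{proof}

The following lemma is the main step. It produces an M-matrix even though the column sums of $\F'_x$ are negative.

\begin{lemma}\label{llin}
Assume \eqref{good}, and let $w$ be an $\eta$-approximation. For some $(a,a')\in\cS^2$, the matrix in \eqref{lin} is a nonsingular M-matrix and $|z-x|\le\frac\eta{60}x$.
\end{lemma}
\begin{proof}
By Lemma \ref{lsample}, choose $\hat x$ so that the following hold for every $i$:
\begin{itemize}
\item (a) for $A_ix$ and for each row of $A_i$;
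\item (b) for the coefficient vector of each linear form $M(\cdot)_{ij}$;
\item (c) for $A_ix$.
\end{itemize}
These are at most $4n^2$ inequalities. Then choose $\hat x'$ so that (a) holds for each $A_i\hat x$.

Fix $i$, and put $\varphi_i=x^TA_ix$ and $D=\|A_ix\|_\infty$. By the choice of $\hat x$,
\[
\|A_i\hat x\|_\infty\le2D+\mu,\qquad |A_i\hat x|^Tx\le(A_ix)^T|\hat x|\le4\varphi_i+\mu D.
\]
Write $\hat x^TA_i\hat x'-\varphi_i=(A_ix)^T(\hat x-x)+(A_i\hat x)^T(\hat x'-x)$ and apply (a) to both terms. Together with \eqref{good} and \eqref{par}, this gives
\begin{equation}\label{e1}
|\hat x^TA_i\hat x'-\varphi_i|\le\theta\eta(5\varphi_i+4\mu D+\mu^2)\le\theta\eta(29\varphi_i+5c).
\end{equation}

By (b), each entry of $M(\hat x)-M(x)$ has absolute value at most $2\theta\eta\sqrt{2g\mu}$. The same holds for $M(\hat x)_+-M(x)$, because $M(x)\ge0$. The $i$th row is supported on $J_i$, so by \eqref{good} and \eqref{par},
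\begin{equation}\label{e2}
\bigl|\bigl((M(\hat x)_+-M(x))x\bigr)_i\bigr|\le2\theta\eta\sqrt{2g\mu}\cdot3L\mu\le\theta\eta c.
\end{equation}

Let $K=I-\alpha M(\hat x)_+$. From \eqref{split} and \eqref{e2},
\[
(Kx)_i\ge\alpha(1-\theta)(c_i+\varphi_i)>0.
\]
By Lemma \ref{lM}, $K$ is a nonsingular M-matrix. From \eqref{split}, \eqref{e1} and \eqref{e2},
\[
|\alpha s_i-(Kx)_i|\le\alpha\theta\eta(29\varphi_i+6c)\le30\,\theta\eta\,(Kx)_i=\frac\eta{60}(Kx)_i.
\]
Since $K^{-1}\ge0$, we conclude that $|z-x|\le K^{-1}|\alpha s-Kx|\le\frac\eta{60}x$.
\end{proof}

Lemma \ref{llin} reduces the entrywise error. The inexact Newton step then reduces the error in the $1$-norm.

\begin{lemma}\label{llp}
Every $y$ satisfying \eqref{lp} has $\|\F(y)\|_1\le8\alpha g^2\eta^2$. If moreover $w$ is an $\eta$-approximation and $|z-x|\le\frac\eta{60}x$, then $x$ satisfies \eqref{lp}, and every stochastic $y$ satisfying \eqref{lp} is an $(\eta/2)$-approximation.
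\end{lemma}
\begin{proof}
The first claim follows from \eqref{taylor}. Under the further hypotheses, $x$ clearly satisfies the first two constraints in \eqref{lp}. It satisfies the third because
\[
\F(w)+\F'_w(x-w)=\alpha R((x-w)\otimes(x-w)).
\]
Let $y$ be stochastic and feasible. Then
\[
|y-x|\le\frac\eta{30}z+\frac\eta{60}x\le\frac\eta{15}x,\qquad\text{and hence}\qquad |y-x|\le\frac\eta{12}\cdot\frac{x+y}2.
\]
Apply Lemma \ref{lone} at $(x+y)/2$, with $u=y-x$ and $\rho=\eta/12$. By \eqref{mid} and the first claim,
\[
\|y-x\|_1\le\frac{g\eta}{12}+\sqrt{\frac\eta{12}\cdot8g^2\eta^2}\le\Bigl(\frac1{12}+\sqrt{\frac23}\Bigr)g\eta\le g\eta.\qedhere
\]
\end{proof}

We can now prove the main theorem.

\begin{theorem}\label{tmain}
Let $\underline P$ be any third-order stochastic tensor, and let $v>0$, $1/2<\alpha<1$, $\lambda\ge2$ and $0<\varepsilon\le1/2$. The Branching Newton Algorithm returns a nonempty list of stochastic vectors such that
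\begin{itemize}
\item[(a)] for every solution $x$, some listed $y$ satisfies $|y-x|\le\varepsilon x$;
\item[(b)] every listed $y$ satisfies $\|\F(y)\|_1\le\varepsilon^2$.
\end{itemize}
The length of the list, and the number of linear systems and linear programs solved, are at most
\begin{equation}\label{cost}
\exp\bigl(O(\lambda^{4/3}\log^3(1/c)\log(1/\varepsilon))\bigr).
\end{equation}
For rational data, the number of bit operations is at most \eqref{cost} times a polynomial in the input length. For $v=e/n$ and fixed $\alpha$, the bound \eqref{cost} is $\exp(O(n^{2/3}\log^3n\,\log(1/\varepsilon)))$.
\end{theorem}
\begin{proof}
Fix a solution $x$ and take the family from Lemma \ref{lsplit}. By Lemmas \ref{lstart}, \ref{llin} and \ref{llp} and induction, $\cW_\nu$ contains a $2^{-\nu}$-approximation for each $\nu\le q$. This proves (a), and shows that the list is nonempty. The last level uses $\eta=2^{1-q}\le\varepsilon/3$, so (b) follows from the first claim of Lemma \ref{llp}.

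The total number of branches is at most $2(2n+1)^{2t(q+1)}$. Since $n\le1/c$, we have $t\log(2n+1)=O(\lambda^{4/3}\log^3(1/c))$. Step 1 takes at most $L$ steps, because $g\ge2\sqrt c\ge c$. This gives \eqref{cost}.

For rational data, solve each linear program in polynomial time and take a basic feasible solution. By Cramer's rule, each step along a branch increases the encoding length of the data by a factor of at most $n^{O(1)}$. A branch has at most $L+q$ steps, and the factor $n^{O(L+q)}$ is absorbed in \eqref{cost}.
\end{proof}

The theorem does not assert that every listed vector is close to an exact solution. The list may also contain vectors that merely have a small residual.

\section{Extremal Examples}
We test the bounds on explicit tensors. Both examples use the following construction.

\begin{lemma}\label{lgad}
Let $N<n$, $\beta\in[0,1]$, and $\pi_{ij}\in[0,1/2]$ for $i,j\le N$. There is a stochastic tensor such that any positive numbers $x_1,\dots,x_N$ with sum less than $1$ and
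\begin{equation}\label{gad}
x_i\Bigl(\frac1\alpha-2\beta+2\sum_{j\le N}(\beta-\pi_{ij})x_j\Bigr)=c_i,\qquad i\le N,
\end{equation}
are the first $N$ entries of a solution.
\end{lemma}
\begin{proof}
For $i,j\le N<k$ and $j\ne i$, put
\[
\underline P_{iii}=2\pi_{ii},\qquad \underline P_{iij}=\underline P_{iji}=\pi_{ij},\qquad \underline P_{iik}=\underline P_{iki}=\beta.
\]
Set all other entries with first index below $n$ to zero. The column sums are so far at most $1$, and we complete them to $1$ with the entries whose first index is $n$.

For stochastic $x$, the vector $R(x\otimes x)$ depends only on $x_1,\dots,x_N$, and the first $N$ equations in \eqref{eq0} are \eqref{gad}. Extend the given numbers to any stochastic vector $\tilde x$. Then $\alpha R(\tilde x\otimes\tilde x)+(1-\alpha)v$ is stochastic and has the same first $N$ entries as $\tilde x$, so it is a solution.
\end{proof}

\begin{theorem}\label{tsharp}
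Let $n\ge3$ and $v_1=v_2=v_{\min}>0$. The solution is unique for every stochastic tensor if and only if $\lambda\le2$. For $v=e/n$, this condition is
\[
\alpha\le\frac12+\frac1{2\sqrt{n+1}}.
\]
\end{theorem}
\begin{proof}
Sufficiency is Theorem \ref{tuniq}. For necessity take $N=2$, $\beta=1$, $\pi_{11}=\pi_{22}=1/2$ and $\pi_{12}=\pi_{21}=0$. Then \eqref{gad} reads
\[
x_1(x_1+2x_2-g)=c,\qquad x_2(x_2+2x_1-g)=c.
\]
Both equations hold if $x_1+x_2=g$ and $x_1x_2=c$. When $\lambda>2$, the numbers $(g\pm\sqrt{g^2-4c})/2$ are positive and distinct, and their two orderings give two solutions. For $v=e/n$, the condition $\lambda\le2$ is $n(2\alpha-1)^2\le1-(2\alpha-1)^2$.
\end{proof}

The second example couples many states through a Hadamard matrix.

\begin{theorem}\label{tlow}
There is an absolute constant $\kappa>0$ with the following property. Let $m$ be a power of two with $m\le(\lambda/11)^{4/3}$ and $5m<n$, and let $v_1=\dots=v_{5m}=v_{\min}>0$. Then some stochastic tensor has $2^m$ solutions such that no vector $y$ satisfies $|y-x|\le\kappa n^{-2}x$ for two of them.
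\end{theorem}
\begin{proof}
\emph{The tensor.} Put $N=5m$ and $p=\sqrt{2c}\,m^{-1/4}$. Then
\[
Np=5\sqrt{2c}\,m^{3/4}\le2g/3,\qquad c/p\le Np/10.
\]
Define $\beta$ by $2\beta(1-Np)=1/\alpha-Np/2-c/p$. These inequalities and $1/\alpha=2-g>1$ give $1/4<\beta\le1$.

Let $H$ be an $m\times m$ Hadamard matrix, so that $U=H/\sqrt m$ is orthogonal. Put $\delta=\kappa/m^2$. Split $y\in\mathbb R^N$ into five blocks $y^{(1)},\dots,y^{(5)}$ of length $m$. Define the $N\times N$ matrix $W$ by $m^{-1/2}Wy=(s,-s,0,s',-s')$, where
\begin{equation}\label{ss}
s=\frac{1-\delta}2U^T(y^{(4)}-y^{(5)}),\qquad s'=U(y^{(1)}-y^{(3)}).
\end{equation}
The entries of $W$ lie in $[-1,1]$. Apply Lemma \ref{lgad} with $\pi_{ij}=(1+W_{ij})/4$. Substitute $x_i=py_i$, and let $\bar y$ be the mean of the entries of $y$. Then \eqref{gad} becomes
\begin{equation}\label{yy}
y_i\bigl(1+\tau-m^{-1/2}(Wy)_i\bigr)=1,\qquad \tau=\gamma(\bar y-1),
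\end{equation}
where $\gamma=(2\beta-\frac12)Np^2/c>0$.

\emph{The solutions.} Regard $s$ and $\tau$ as unknowns, with $\|s\|_\infty\le2\delta$ and $0\le\tau\le\delta^{3/2}$. With products and quotients taken entrywise, define
\[
y^{(1)},y^{(2)}=\frac1{1+\tau\mp s},\qquad y^{(3)}=\frac e{1+\tau},\qquad y^{(4)},y^{(5)}=\frac1{1+\tau\mp s'},
\]
where $s'$ is given by \eqref{ss}. Then \eqref{yy} holds at every common zero of
\[
\Phi(s,\tau)=\frac{1-\delta}2U^T(y^{(4)}-y^{(5)})-s,\qquad \Psi(s,\tau)=\tau-\gamma(\bar y-1).
\]

Take $\kappa$ small. Entrywise, $y^{(1)}-y^{(3)}=s+s^2+O(\delta^{5/2})$, so $\|s'\|_2=O(\sqrt m\,\delta)$. In particular, all entries of $y$ are positive. Since $m\delta^2\le\delta^{3/2}$, we also have
\[
\frac{y^{(4)}-y^{(5)}}2=\frac{s'}{(1+\tau)^2-(s')^2}=s'\bigl(1+O(\delta^{3/2})\bigr).
\]
The error term here has $2$-norm $O(\sqrt m\,\delta^{5/2})=O(\sqrt\kappa\,\delta^2)$, and $U^T$ preserves this norm. Consequently
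\begin{equation}\label{phi}
\Phi_i(s,\tau)=s_i(s_i-\delta)+O(\sqrt\kappa\,\delta^2).
\end{equation}
Pairing the blocks with opposite signs gives $\bar y=1/(1+\tau)+\zeta$, where
\[
0\le\zeta=O\bigl((\|s\|_2^2+\|s'\|_2^2)/m\bigr)=O(\delta^2).
\]
Hence $\Psi=\tau+\gamma(\frac\tau{1+\tau}-\zeta)$ is nonpositive at $\tau=0$ and positive at $\tau=\delta^{3/2}$.

For $\omega\in\{0,1\}^m$, consider the box given by $|s_i-\delta\omega_i|\le\delta/4$ and $0\le\tau\le\delta^{3/2}$. On the two faces $s_i=\delta\omega_i\pm\delta/4$, the number $s_i(s_i-\delta)$ has opposite signs and absolute value at least $3\delta^2/16$. By \eqref{phi}, $\Phi_i$ also has opposite signs there. The Poincar\'e--Miranda theorem \cite{kulpa} states that a continuous map on a box has a zero if each component is nonpositive on one of the two corresponding faces and nonnegative on the other. So $(\Phi,\Psi)$ has a zero in each of the $2^m$ boxes. Since $\sum_{i\le N}x_i=Np\bar y<1$, each zero yields a solution.

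\emph{Separation.} We have $x_i/x_{2m+i}=1+s_i+O(\delta^2)$ for $i\le m$. For two different boxes, one of these ratios differs by a factor of at least $1+\delta/3$. Suppose both solutions had a common approximation with relative error $\varepsilon=\kappa n^{-2}\le\delta/20$. Then this factor would be at most $((1+\varepsilon)/(1-\varepsilon))^2\le1+\delta/4$, a contradiction.
\end{proof}

For $v=e/n$, fixed $\alpha>1/2$ and large $n$, we may take $m$ of order $n^{2/3}$. At accuracy $\varepsilon=\kappa n^{-2}$, the worst-case length of a shortest list with property (a) of Theorem \ref{tmain} therefore lies between $\exp(\Omega(n^{2/3}))$ and $\exp(O(n^{2/3}\log^4n))$. The dependence on $v$ is also necessary. If half of the entries of $v$ equal $n^{-3/2}$, we may take $m$ of order $n$, and the list must be exponentially long.

\section{Conclusions}
For third-order multilinear PageRank with uniform teleportation and $n\ge3$, uniqueness for all tensors holds exactly up to $\alpha=\frac12+\frac1{2\sqrt{n+1}}$. For each fixed $\alpha\in(1/2,1)$, all solutions can be approximated to inverse polynomial accuracy in time exponential in $n^{2/3}$, up to logarithmic factors in the exponent, and the power $2/3$ is optimal for that task. The branching method has very large constants, and we do not propose it as a practical solver. We have not determined whether a single solution can be found faster than all of them, and we have not treated tensors of higher order.

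\end{document}
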